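# The Depth of Order Compression Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An order compression scheme decodes a sample to the most preferred hypothesis consistent with it. Darnstädt, Kiss, Simon and Zilles identified these schemes as the ones with an acyclic compression graph, and studied their size. We ask for the *depth* of that graph. Equivalently, how many levels of preference are needed if every realizable sample is to have a unique best consistent hypothesis?

We prove that the answer is governed by the Littlestone dimension $d$. The optimal depth is at least $d$ and at most $2^{O(d^2\log d)}$, whatever the size of the class, and it can be as large as $2^d-1$.

Depth bounded in terms of $d$ is even attained by a proper scheme for a suitable superclass. These results cannot be reduced to the known scheme for nested differences: classes of Littlestone dimension at most 3 need not consist of boundedly nested differences over any intersection-closed class with short chains.

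*Keywords:* learning theory, order compression schemes, compression graph, Littlestone dimension

## 1. Introduction

A sample compression scheme keeps a few examples of a sample, from which the labels of all the others can be recovered [2, 3]. Darnstädt et al. [1] introduced a particularly transparent kind. In an *order compression scheme*, the hypotheses are totally ordered, and the decoder returns the largest one that fits the examples it receives. They also attached a directed graph to every scheme, and proved that this *compression graph* is acyclic exactly for order compression schemes.

Work on compression has concentrated on size, that is, on the number of examples kept. Classes of VC-dimension $v$ have general schemes of size $O(v^2\log^2 v)$, using side information [4]. Order schemes can require size $\Omega(v^2)$, because the recursive teaching dimension can be that large [5] and bounds their size from below [1].

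An acyclic graph has another basic parameter, the length of its longest path. We call it the *depth* of the scheme. It measures how much of the order is really used. A scheme of depth $k$ amounts to an assignment of $k+1$ levels to the hypotheses such that no realizable sample produces a tie for first place. For the singletons and the empty set, two levels are enough. Thresholds have schemes of size 1, but need more and more levels as the domain grows. So we ask:

*Which concept classes have order compression schemes of bounded depth?*

To our knowledge, this question has not been considered before. We write $\mathrm{OCD}(\mathcal C)$ for the least depth of a scheme for $\mathcal C$ and $d$ for the Littlestone dimension of $\mathcal C$. Our results are as follows.

- Bounded depth is equivalent to bounded Littlestone dimension: $d\le \mathrm{OCD}(\mathcal C)\le 2^{O(d^2\log d)}$ (Theorem 6). Exponential growth is unavoidable (Theorem 14).
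- The class $\mathcal C$ is contained in a class with a *proper* scheme whose depth is bounded in terms of $d$ (Theorem 15). This gives a purely structural description of the classes of bounded Littlestone dimension (Corollary 16).
- Our hypotheses are nested differences, as in [7] and [1, Theorem 35]. However, their layers cannot in general be taken from an intersection-closed class with short chains, even for $d\le 3$ (Theorem 17).

That the Littlestone dimension bounds the *size* of general compression schemes is well known [3, 8]. The work closest to ours lies elsewhere. Chase and Freitag [8] enlarge a class, without raising its Littlestone dimension, so that every function outside it is refuted by $d+1$ examples. Lemma 8 is a ranked version of their theorem, and the count in Lemma 10 follows their bound for equivalence queries. For private learning, Ghazi et al. [9] and Lyu [10] associate with a subclass a bounded *list* of canonical hypotheses. The ranks we use are a finite analogue of the Cantor–Bendixson rank, familiar from stability theory [11] and from mind change complexity [12]. Lu [13] recently characterized consistent inductive inference by orders on samples, as opposed to hypotheses.

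Bounded lists do not by themselves give bounded depth. Breaking the ties within all lists at once is a coloring problem, and it can require unboundedly many colors even for lists of length two (Example 5). One has to add new hypotheses, and these can create new ties. The main point of this paper is that all ties can nevertheless be removed.

## 2. Preliminaries

The instance space $X$ is finite. Concepts and hypotheses are subsets of $X$, identified with their indicator functions, and concept classes are non-empty. A *sample* is a set of labeled examples $(x,b)\in X\times\{0,1\}$. We write $\mathrm{Cons}(S,\mathcal H)$ for the set of hypotheses in $\mathcal H$ consistent with $S$, and call $S$ *$\mathcal C$-realizable* if $\mathrm{Cons}(S,\mathcal C)\neq\emptyset$. For a set $V$ of hypotheses, let $V_{x,b}=\{H\in V\mid H(x)=b\}$.

### 2.1. Order Compression

Let $\mathcal C\subseteq\mathcal H$, and let $\mathcal H$ be totally ordered. For a $\mathcal C$-realizable sample $S$, let $h(S)$ be the largest member of $\mathrm{Cons}(S,\mathcal H)$. The *order $(\mathcal C,\mathcal H)$-scheme* [1] compresses $S$ to a smallest subset $f(S)$ with $h(f(S))=h(S)$, and decompresses by applying $h$. Its *size* is the maximum of $|f(S)|$. It is *proper* if $\mathcal H=\mathcal C$.

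The *compression graph* [1, Definition 20] has vertex set $\mathcal H$. For every $\mathcal C$-realizable $S$, it has an edge to $h(S)$ from every other hypothesis consistent with $f(S)$. Since $f(S)$ is itself a realizable sample, distinct hypotheses $H,H'$ satisfy

$$(H,H')\text{ is an edge}\iff H\in\mathrm{Cons}(S,\mathcal H)\text{ and }H'=h(S)\text{ for some $\mathcal C$-realizable }S. \tag{1}$$

All edges point upwards in the order.

### 2.2. Online Learning

The *Littlestone dimension* is defined recursively. We set $\mathrm{Ldim}(\emptyset)=-1$ and $\mathrm{Ldim}(V)=0$ if $|V|=1$. For $|V|\ge 2$,

$$\mathrm{Ldim}(V)=\max_x\big(1+\min\{\mathrm{Ldim}(V_{x,0}),\mathrm{Ldim}(V_{x,1})\}\big),$$

where $x$ ranges over the instances that *split* $V$, meaning that both parts are non-empty. Clearly $\mathrm{Ldim}(\mathcal C)\le\log_2|\mathcal C|$. Littlestone [6] proved that $\mathrm{Ldim}(\mathcal C)$ is the least worst-case number of mistakes of a deterministic online learner for $\mathcal C$.

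## 3. Properties of the Depth

**Definition 1.** *The* depth *of an order compression scheme is the number of edges on a longest directed path in its compression graph. The least depth of an order $(\mathcal C,\mathcal H)$-scheme is denoted by $\mathrm{OCD}(\mathcal C,\mathcal H)$. In analogy with the parameters $\mathrm{OCN}$ and $\mathrm{OCN}'$ of [1], we set*

$$\mathrm{OCD}(\mathcal C)=\min_{\mathcal H\supseteq\mathcal C}\mathrm{OCD}(\mathcal C,\mathcal H),\qquad \mathrm{OCD}'(\mathcal C)=\min_{\mathcal H\supseteq\mathcal C}\mathrm{OCD}(\mathcal H,\mathcal H).$$

**Definition 2.** *A* $(\mathcal C,\mathcal H)$-grading *is a map $\lambda:\mathcal H\to\{0,1,2,\dots\}$ that has a unique maximizer on $\mathrm{Cons}(S,\mathcal H)$ for every $\mathcal C$-realizable $S$. We call $\lambda(H)$ the* level *of $H$.*

**Lemma 3.** *$\mathrm{OCD}(\mathcal C,\mathcal H)\le k$ iff there is a $(\mathcal C,\mathcal H)$-grading with values in $\{0,\dots,k\}$.*

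*Proof.* Given a scheme of depth at most $k$, let $\lambda(H)$ be the length of a longest path ending in $H$. By (1), $h(S)$ has a higher level than every other hypothesis consistent with $S$.

Given a grading, order $\mathcal H$ by level, and arbitrarily within each level. Then $h(S)$ is the unique maximizer for $S$. By (1), the level increases strictly along every edge. □

In particular, $\mathrm{OCD}(\mathcal C)\le\mathrm{OCD}'(\mathcal C)$. Next we note that shallow schemes are automatically small.

**Lemma 4.** *If an order scheme for $\mathcal C$ has depth $k$, then its size is at most $k$, and $\mathrm{Ldim}(\mathcal C)\le k$.*

*Proof.* Let $\emptyset=T_0\subset\dots\subset T_j$ be realizable samples, where $T_{i+1}$ arises from $T_i$ by adding an example that contradicts $h(T_i)$. By (1), each pair $(h(T_{i+1}),h(T_i))$ is an edge. Hence $j\le k$.

It follows that the online learner that predicts with $h(T)$, where $T$ is the set of its past mistakes, errs at most $k$ times.

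Given a realizable $S$, draw the added examples from $S$ until $h(T_j)$ is consistent with $S$. Then $h(T_j)=h(S)$, so $|f(S)|\le j\le k$. □

The choice of the hypothesis class matters a great deal.

**Example 5.** *Let $X$ be the edge set of the complete graph on $n\ge3$ vertices. Let $\mathcal C$ consist of the stars $C_v=\{x\in X\mid v\in x\}$, and let $\mathcal H=\mathcal C\cup\{\emptyset\}$. Any order with $\emptyset$ on top gives a scheme of size at most 2, since one positive example leaves only two candidates. But every pair of stars occurs as such a pair of candidates. So all stars need different levels, and $\mathrm{OCD}(\mathcal C,\mathcal H)\ge n-1$.*

*Now add the hypotheses $\{x\}$ for $x\in X$. Put the stars on level 0, the new hypotheses on level 1, and $\emptyset$ on level 2. This is a grading, so $\mathrm{OCD}(\mathcal C)\le2$.*

Here the ties were resolved by intersecting the tied concepts. That recipe does not work in general. For the concepts $X\setminus\{x\}$ it produces chains of $|X|$ sets, although it is enough to add the single hypothesis $X$.

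## 4. Order Compression Schemes and Online Learning

Our main result is a converse to Lemma 4.

**Theorem 6.** *Every concept class $\mathcal C$ of Littlestone dimension $d$ satisfies*

$$d\le\mathrm{OCD}(\mathcal C)<2^{d+2}(2d+4)^{d(d+2)}.$$

The proof has two parts. We first represent every version space by a bounded set of hypotheses, its skeleton, which is singled out by maximizing a weight. We then combine skeletons for the positive and for the negative examples into one hypothesis. The class $\mathcal C$ and its dimension $d$ are fixed in Sections 4.1 and 4.2.

### 4.1. Ranks and Skeletons

**Definition 7.** *A* ranked class *is a class $\mathcal G$ over $X$ with a map $\rho:\mathcal G\to\{0,1,2,\dots\}$. Set $L(\emptyset)=-1$. For non-empty $V\subseteq\mathcal G$, let $L(V)$ be the largest of the numbers*

$$\rho(G)\quad(G\in V)\qquad\text{and}\qquad 1+\min\{L(V_{x,0}),L(V_{x,1})\}\quad(x\text{ splits }V).$$

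The following properties are immediate from the definition or by induction on $|V|$.

- (L1) If $U\subseteq V$, then $L(U)\le L(V)$.
- (L2) If $V\ne\emptyset$ and all its members have rank $r$, then $L(V)=r+\mathrm{Ldim}(V)$.
- (L3) If $V\neq\emptyset$, then $\min\{L(V_{x,0}),L(V_{x,1})\}<L(V)$ for every $x$.

Among all ranked classes with $\mathcal C\subseteq\mathcal G$ and $L(\mathcal G)\le d$, we fix one that maximizes $\sum_{G\in\mathcal G}(\rho(G)+1)$. It exists because $\mathcal C$ with $\rho\equiv0$ qualifies and no rank can exceed $d$. For $H\subseteq X$ outside $\mathcal G$, we put $\rho(H)=-1$.

**Lemma 8.** *For every $H\subseteq X$ there is a sample $T_H$ consistent with $H$ such that $|T_H|\le d+1$ and $L(\mathrm{Cons}(T_H,\mathcal G))\le\rho(H)$.*

*Proof.* Let $r=\rho(H)$. Give $H$ the rank $r+1$, adding it to the class if necessary, and let $L'$ refer to the resulting ranked class. By maximality, $L'(\mathcal G\cup\{H\})>d$. Starting with $T=\emptyset$, we enlarge a sample $T$ consistent with $H$ while keeping

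$$L'(V\cup\{H\})>L(V),\qquad\text{where }V=\mathrm{Cons}(T,\mathcal G). \tag{2}$$

Suppose that $L(V)>r$. Then $V\neq\emptyset$, and all the new ranks in $V\cup\{H\}$ are at most $L(V)$. By (2), some $x$ therefore splits $V\cup\{H\}$ into two parts of $L'$-value at least $L(V)$. Let $b=H(x)$. The part with label $1-b$ does not contain $H$, so $L(V_{x,1-b})\ge L(V)$. Now (L3) gives

$$L(V_{x,b})<L(V)\le L'(V_{x,b}\cup\{H\}).$$

Thus adding $(x,b)$ to $T$ preserves (2) and lowers $L(V)$. After at most $d+1$ steps we reach $L(V)\le r$. □

We fix such samples and define the *neighborhood* of $G\in\mathcal G$ as $N(G)=\mathrm{Cons}(T_G,\mathcal G)$. Then $G\in N(G)$ and $L(N(G))=\rho(G)$. By (L1) and (L2), $N(G)$ cannot contain a second hypothesis of rank $\rho(G)$. Hence

$$\rho(G')<\rho(G)\quad\text{for all }G'\in N(G)\setminus\{G\}. \tag{3}$$

**Definition 9.** *A* version space *is a set $W=\mathrm{Cons}(R,\mathcal G)$, where $R$ is any sample. Its* skeleton *$\mathrm{Sk}(W)$ is obtained by scanning $W$ in order of decreasing rank and selecting every hypothesis that is not in the neighborhood of one selected before.*

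By (3), the order of the scan within a rank is irrelevant. Skeletons have two basic properties, the second again by (3).

- *Covering:* every member of $W$ lies in $N(G)$ for some $G\in\mathrm{Sk}(W)$.
- *Independence:* $G'\notin N(G)$ for distinct $G,G'\in\mathrm{Sk}(W)$.

**Lemma 10.** *Let $W$ be a version space, and let $A\subseteq\mathrm{Sk}(W)$ be a non-empty set of hypotheses of the same rank $r$. Then $|A|\le(d+2)^{\mathrm{Ldim}(A)}$.*

*Proof.* We use induction on $j=\mathrm{Ldim}(A)$. The case $j=0$ is trivial, so let $j\ge1$ and $W=\mathrm{Cons}(R,\mathcal G)$.

For every $x$, let $H(x)$ be a label $b$ that maximizes $\mathrm{Ldim}(A_{x,b})$. Wherever the members of $A$ are unanimous, $H$ agrees with them. In particular, $H$ is consistent with $R$. Moreover, $\mathrm{Ldim}(A_{x,1-H(x)})<j$. By induction, at most $(d+2)^{j-1}$ members of $A$ disagree with $H$ at any given instance.

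Assume that $|A|>(d+2)^j$, so that $|A|\ge(d+1)(d+2)^{j-1}+2$. Then every sample of size at most $d+1$ that is consistent with $H$ is consistent with at least two members of $A$.

Applying this to $T_H$ gives $\rho(H)\ge L(\mathrm{Cons}(T_H,\mathcal G))\ge r+1$. Hence $H\in\mathcal G$, and so $H\in W$. By the covering property, $H\in N(G)$ for some $G\in\mathrm{Sk}(W)$. Since $\rho(G)\ge\rho(H)>r$, we have $G\notin A$. But $T_G$ is consistent with $H$, so $N(G)$ contains a member of $A$. This contradicts independence. □

Let $q=2d+4$. The *weight* of $G\in\mathcal G$ is $w(G)=q^{\rho(G)}$, and the weight of a set is the sum of the weights of its members.

**Lemma 11.** *Let $W,W'$ be version spaces, and let $G\in\mathcal G$.*

1. *$w(\mathrm{Sk}(W))<2q^d$.*
2. *If $W\subseteq N(G)$, then $w(\mathrm{Sk}(W))\le w(G)$. If in addition $G\in W$, then $\mathrm{Sk}(W)=\{G\}$.*
3. *If $\mathrm{Sk}(W')\subseteq W$ and $\mathrm{Sk}(W')\ne\mathrm{Sk}(W)$, then $w(\mathrm{Sk}(W'))<w(\mathrm{Sk}(W))$.*

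*Proof.* Let $U\subseteq\mathcal G$ with $L(U)\le t$, and let $0\le r\le t$. By (L1), (L2) and Lemma 10, the set $\mathrm{Sk}(W)\cap U$ has at most $(d+2)^{t-r}$ members of rank $r$. Their total weight is at most $2^{r-t}q^t$.

Taking $U=\mathcal G$ and summing over $r\le d$ proves the first claim. Taking $U=N(G)$ and summing over $r<\rho(G)$ gives, for every version space $W$ and every $G\in\mathcal G$,

$$w\big(\mathrm{Sk}(W)\cap(N(G)\setminus\{G\})\big)<w(G). \tag{4}$$

This proves the second claim when $G\notin W$. If $G\in W\subseteq N(G)$, then $G$ is scanned first and nothing else is selected.

For the third claim, let $A=\mathrm{Sk}(W)$ and $A'=\mathrm{Sk}(W')$. Every $G'\in A'\setminus A$ belongs to $W$, and hence to $N(G)\setminus\{G\}$ for some $G\in A$. As $A'$ is independent, $G\notin A'$. So $A'\setminus A$ is covered by the sets $N(G)\setminus\{G\}$ with $G\in A\setminus A'$. Since $A\neq A'$, this shows that $A\setminus A'\neq\emptyset$. Applying (4) to $W'$ now yields $w(A'\setminus A)<w(A\setminus A')$. □

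### 4.2. The Scheme

Let $b_i=1$ for odd $i$ and $b_i=0$ for even $i$. Given a $\mathcal C$-realizable sample $S$, we start with $D_0=X$ and $B_0=\{*\}$, where $*$ is a dummy symbol with $N(*)=\mathcal G$. In round $i=1,\dots,d+2$, we define

$$
\begin{aligned}
S_i&=\{(x,b_i)\in S\mid x\in D_{i-1}\},\\
A_{i,G}&=\mathrm{Sk}(\mathrm{Cons}(S_i,N(G)))\qquad(G\in B_{i-1}),\\
B_i&=\bigcup_{G\in B_{i-1}}A_{i,G},\qquad\quad w_i=\sum_{G\in B_{i-1}}w(A_{i,G}),\\
D_i&=\{x\in D_{i-1}\mid G(x)=b_i\text{ for all }G\in B_i\}.
\end{aligned}
$$

Each $\mathrm{Cons}(S_i,N(G))$ is a version space, so its skeleton is defined. The outcome is the vector $\mathbf w(S)=(w_1,\dots,w_{d+2})$ together with the hypothesis

$$H_S=D_1\setminus(D_2\setminus(\cdots(D_{d+1}\setminus D_{d+2})\cdots)).$$

Since the sets $D_i$ are nested, we have

$$H_S(x)=1-b_i\quad\text{for }x\in D_{i-1}\setminus D_i. \tag{5}$$

**Lemma 12.** *$H_S$ is consistent with $S$, and $0\le w_i<2q^d$ for all $i$.*

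*Proof.* By Lemma 11, $w_1<2q^d$, and $w_i\le w(B_{i-1})\le w_{i-1}$ for $i\ge2$.

Let $C\in\mathcal C$ be consistent with $S$. By the covering property and induction on $i$, $C$ lies in the neighborhood of some member of $B_i$. In particular, no $B_i$ is empty.

Let $i\ge2$. All members of $B_{i-1}$ take the value $1-b_i$ throughout $D_{i-1}$. There are two cases.

- If $S_i\neq\emptyset$, then no member of $B_{i-1}$ is consistent with $S_i$. By (3), the largest rank in $B_i$ is smaller than the largest rank in $B_{i-1}$.
- If $S_i=\emptyset$, then $B_i=B_{i-1}$ by Lemma 11(2), and hence $D_i=\emptyset$.

The first case can occur in at most $d$ of the $d+1$ rounds $2,\dots,d+2$. Thus $D_{d+2}=\emptyset$.

Now let $(x,b)\in S$, and choose $i$ with $x\in D_{i-1}\setminus D_i$. If $b=b_i$, then $(x,b)\in S_i$. All members of $B_i$ are consistent with $S_i$, so this would imply $x\in D_i$. Therefore $b=1-b_i=H_S(x)$. □

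**Lemma 13.** *Let $S,S'$ be $\mathcal C$-realizable, and let $H_{S'}$ be consistent with $S$. Then $\mathbf w(S')\le\mathbf w(S)$ lexicographically, and equality implies $H_{S'}=H_S$.*

*Proof.* We mark the objects computed from $S'$ with a prime. Suppose that $B'_{i-1}=B_{i-1}$ and $D'_{i-1}=D_{i-1}$, as is the case for $i=1$.

Let $(x,b_i)\in S_i$. Then $x\in D'_{i-1}$ and $H_{S'}(x)=b_i$, so $x\in D'_i$ by (5). Hence every member of $B'_i$ is consistent with $S_i$. It follows that

$$A'_{i,G}\subseteq\mathrm{Cons}(S_i,N(G))\quad\text{for every }G\in B_{i-1}.$$

By Lemma 11(3), each $A'_{i,G}$ equals $A_{i,G}$ or has smaller weight. So either $w'_i<w_i$, or all these skeletons coincide. In the latter case $w'_i=w_i$, $B'_i=B_i$ and $D'_i=D_i$, and we continue with the next round. If the latter case occurs in all rounds, then $H_{S'}=H_S$. □

*Proof of Theorem 6.* The lower bound is Lemma 4. For the upper bound, let $\mathcal H$ consist of the hypotheses $H_S$ for all $\mathcal C$-realizable $S$. Applying Lemma 12 to fully labeled samples shows that $\mathcal C\subseteq\mathcal H$.

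If $H_S=H_{S'}$, then Lemma 13 applies in both directions and gives $\mathbf w(S)=\mathbf w(S')$. We may therefore define $\lambda(H_S)$ as the integer whose digits in base $2q^d$ are $w_1,\dots,w_{d+2}$, most significant first. By Lemmas 12 and 13, $H_S$ is the unique maximizer of $\lambda$ on $\mathrm{Cons}(S,\mathcal H)$. Thus $\lambda$ is a grading with values below $(2q^d)^{d+2}$, and Lemma 3 completes the proof. □

### 4.3. An Exponential Lower Bound

The ties of Example 5 can be stacked.

**Theorem 14.** *For every $d\ge1$ there is a class $\mathcal C$ with $\mathrm{Ldim}(\mathcal C)\le d$ and $\mathrm{OCD}(\mathcal C)\ge2^d-1$.*

*Proof.* Let $s=2^d-1$, and let $n$ be sufficiently large in terms of $s$. Let $X$ consist of the subsets of $\{1,\dots,n\}$ of size at most $s$, and let $\mathcal C$ consist of the concepts $C_v=\{x\in X\mid v\in x\}$ for $1\le v\le n$. Every instance belongs to fewer than $2^d$ concepts. Hence $\mathrm{Ldim}(\mathcal C_{x,1})\le d-1$ for all $x$, and $\mathrm{Ldim}(\mathcal C)\le d$.

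Assume that some $\mathcal H\supseteq\mathcal C$ has a $(\mathcal C,\mathcal H)$-grading $\lambda$ with at most $s$ values. For non-empty $K\subseteq\{1,\dots,n\}$, let $S_K$ consist of all examples shared by the concepts $C_v$ with $v\in K$. Let $H_K$ be the maximizer for $S_K$. By Ramsey's theorem, there is a set $M$ of size $2s$ such that, for each $j=1,\dots,s+1$, the level $\lambda(H_K)$ has the same value $\lambda_j$ for all $j$-element subsets $K$ of $M$.

Let $j\le s$. If $K,K'$ are disjoint $j$-element subsets of $M$, then the instance $K$ is positive in $S_K$ and negative in $S_{K'}$. So $H_K\ne H_{K'}$. Moving from one set to the other by exchanging one element at a time, we find $j$-element sets $K,K'\subseteq M$ with $|K\cup K'|=j+1$ and $H_K\neq H_{K'}$. Both hypotheses have level $\lambda_j$ and are consistent with $S_{K\cup K'}$. Since $\lambda$ is a grading, $\lambda_{j+1}>\lambda_j$.

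Thus $\lambda$ takes at least $s+1$ values, a contradiction. □

## 5. Proper Schemes for a Superclass

The grading of Section 4.2 may have ties on samples that are realizable by $\mathcal H$ but not by $\mathcal C$. A different construction removes all ties, at the price of a much weaker bound. It applies Section 4.1 to the instances in place of the concepts.

**Theorem 15.** *There is a function $F$ such that $\mathrm{OCD}'(\mathcal C)\le F(\mathrm{Ldim}(\mathcal C))$ for every concept class $\mathcal C$.*

*Proof.* For $x\in X$, define $\hat x:\mathcal C\to\{0,1\}$ by $\hat x(C)=C(x)$. These functions form the dual class $\mathcal C^*$. Its Littlestone dimension $e$ is at most $2^{2^{d+2}}$, where $d=\mathrm{Ldim}(\mathcal C)$ [14]. It therefore suffices to bound $\mathrm{OCD}'(\mathcal C)$ in terms of $e$.

Section 4.1, applied to $\mathcal C^*$, yields a set $Y$ with $\mathcal C^*\subseteq Y\subseteq\{0,1\}^{\mathcal C}$, ranks $\rho:Y\to\{0,\dots,e\}$, and neighborhoods $N(y)\subseteq Y$. We say that $\varphi:Y\to\{0,1\}$ has *complexity at most $t$* if there are at most $t$ coordinates whose values in $y$ determine $\varphi(y)$. The indicator $1_{N(y)}$ has complexity at most $e+1$. For $C\in\mathcal C$, the function $\varphi_C(y)=y(C)$ has complexity at most 1. All sums of functions below are taken modulo 2.

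*Expansions.* By (3), the functions $1_{N(y)}$ form a unitriangular system. Hence every $\varphi:Y\to\{0,1\}$ has a unique expansion

$$\varphi=\sum_{y\in E(\varphi)}1_{N(y)},\qquad E(\varphi)\subseteq Y.$$

For the same reason, the following holds for every $r$.

(∗) The function $\varphi$ vanishes on all points of rank above $r$ iff $E(\varphi)$ contains no such point. In that case, a point $y$ of rank $r$ lies in $E(\varphi)$ iff $\varphi(y)=1$.

We claim that there is a function $\beta$, depending only on $e$, such that complexity at most $t$ implies $|E(\varphi)|\le\beta(t)$. Let $\varphi\ne0$, and let $r$ be the largest rank in $\varphi^{-1}(1)$. This set is a union of at most $2^t$ version spaces. In each of them, all points of rank $r$ belong to the skeleton. By Lemma 10, $\varphi^{-1}(1)$ has at most $t'=2^t(e+2)^e$ points of rank $r$. Adding the indicators of their neighborhoods to $\varphi$ gives a function that vanishes on all ranks $\ge r$ and has complexity at most $t+(e+1)t'$. After at most $e+1$ such steps we reach the zero function, which proves the claim.

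*Resolving a tie.* The *profile* of $\varphi$ is the vector $(n_e,\dots,n_0)$, where $n_r$ counts the points of rank $r$ in $E(\varphi)$. Profiles are compared lexicographically.

Let $\varphi\neq\psi$ have the same profile. Let $r$ be the largest rank at which $E(\varphi)$ and $E(\psi)$ differ, and let $\chi$ be the sum of their common terms of rank above $r$. Define

$$\varphi\circ\psi=\chi+(\varphi+\chi)(\psi+\chi).$$

This is the pointwise majority of $\varphi$, $\psi$ and $\chi$. So it agrees with $\varphi$ and $\psi$ wherever these two agree.

By (∗), the product $(\varphi+\chi)(\psi+\chi)$ vanishes above rank $r$, and at rank $r$ it is the indicator of $E(\varphi)\cap E(\psi)$. Using (∗) again, $E(\varphi\circ\psi)$ coincides with $E(\varphi)$ above rank $r$, and with $E(\varphi)\cap E(\psi)$ at rank $r$. The rank-$r$ parts of $E(\varphi)$ and $E(\psi)$ are distinct and equally large. Hence $\varphi\circ\psi$ has a strictly smaller profile than $\varphi$.

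The function $\varphi\circ\psi$ depends only on the coordinates that define the neighborhoods in the two expansions. Therefore

$$|E(\varphi\circ\psi)|\le\beta\big(2(e+1)|E(\varphi)|\big). \tag{6}$$

*Termination.* Let $\Phi$ be the closure of $\{\varphi_C\mid C\in\mathcal C\}$ under the partial operation $\circ$. Tracing a member of $\Phi$ back through its first operands shows that its profile ends a strictly decreasing sequence in $\mathbb N_0^{e+1}$ with two properties. The first term has coordinate sum at most $\beta(1)$. By (6), a term with coordinate sum $u$ is followed by one with coordinate sum at most $\beta(2(e+1)u)$.

All such sequences form a finitely branching tree that depends only on $e$. The tree has no infinite branch, because the lexicographic order on $\mathbb N_0^{e+1}$ is a well-order. By König's lemma it is finite. So the number of profiles occurring in $\Phi$ is bounded in terms of $e$.

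*The grading.* Every $\varphi\in\Phi$ represents the hypothesis $x\mapsto\varphi(\hat x)$. Let $\mathcal H$ be the class of these hypotheses. It contains $\mathcal C$, since $\varphi_C$ represents $C$. Assign to each $H\in\mathcal H$ the smallest profile of a function representing it. Turn these profiles into levels, with smaller profiles on higher levels.

Suppose that distinct hypotheses on the same level are both consistent with a sample $S$. They are represented by distinct $\varphi,\psi\in\Phi$ with the profile of that level. Then $\varphi\circ\psi$ represents a hypothesis that is consistent with $S$ and lies on a higher level. So maximizers are unique, and we have an $(\mathcal H,\mathcal H)$-grading. Lemma 3 completes the proof. □

We say that $H''$ lies *between* $H$ and $H'$ if it agrees with them wherever they agree with each other. A level assignment is an $(\mathcal H,\mathcal H)$-grading iff any two distinct hypotheses on the same level have a hypothesis of higher level between them. Sufficiency was just used. For necessity, take the sample of all examples that the two hypotheses share. Together with Lemma 4, this gives:

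**Corollary 16.** *For a family of concept classes, the following are equivalent.*

1. *The Littlestone dimension is bounded on the family.*
2. *$\mathrm{OCD}$ is bounded on the family.*
3. *$\mathrm{OCD}'$ is bounded on the family.*
4. *For some $k$, every class in the family has a superclass that can be divided into at most $k$ levels so that any two distinct members of the same level have a member of a higher level between them.*

## 6. Separating Bounded Depth from Nested Differences

For an intersection-closed class $\mathcal I$, let $\mathrm{DIFF}^{\le p}(\mathcal I)$ consist of the sets $I_1\setminus(I_2\setminus(\cdots\setminus I_j))$ with $j\le p$ and $I_1,\dots,I_j\in\mathcal I$. The order scheme for this class in [1, Theorem 35] takes closures of positive and of negative examples in turn. Section 4.2 follows the same pattern. One might therefore suspect that every class of small Littlestone dimension lies in some $\mathrm{DIFF}^{\le p}(\mathcal I)$, with $p$ small and with no long chains in $\mathcal I$. This is false.

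**Theorem 17.** *For all $p\ge1$ and $t\ge2$ there is a class $\mathcal C$ with $\mathrm{Ldim}(\mathcal C)\le3$ such that every intersection-closed class $\mathcal I$ with $\mathcal C\subseteq\mathrm{DIFF}^{\le p}(\mathcal I)$ contains a strictly decreasing chain of $t$ sets.*

By Theorem 6, the depth of these classes is bounded by an absolute constant.

The proof compares diagonal with off-diagonal entries. This idea comes from the non-equational stable theories of Hrushovski and Srour and of Martin-Pizarro and Ziegler, see [15]. Those examples concern definable families, whereas $\mathcal I$ is arbitrary here. The copying step is in the tradition of Descartes' graphs of large chromatic number [16].

*Proof.* We construct bipartite graphs $\Gamma_\ell$ with sides $X_\ell$ and $U_\ell$. The graph $\Gamma_0$ has one vertex on each side and no edge.

Given $\Gamma_\ell$, let $\Sigma=X_\ell\times U_\ell$ and $Z=\{1,\dots,t|\Sigma|\}^{\Sigma}$. For $\sigma\in\Sigma$, a *$\sigma$-line* is a set of $t|\Sigma|$ points of $Z$ that differ only in coordinate $\sigma$. The graph $\Gamma_{\ell+1}$ consists of disjoint copies $\Gamma_\ell^v$ for $v\in Z$, with vertices written $x^v$ and $u^v$, and the following additional edges. For every non-edge $\sigma=(x,u)$ of $\Gamma_\ell$ and every $\sigma$-line $\Lambda$, we join $x^v$ to $u^{v'}$ for all distinct $v,v'\in\Lambda$. We call the set of the vertices $x^v,u^v$ with $v\in\Lambda$ a *crown*. For every $(x,u)\in\Sigma$ and distinct $v,v'$ on an $(x,u)$-line, we obtain

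$$x^v\text{ is adjacent to }u^{v'}\iff x\text{ is not adjacent to }u. \tag{7}$$

Let $\mathcal C$ be the class over $X_{p+1}$ whose concepts are the sets of neighbors of the vertices $u\in U_{p+1}$. A *copy* will mean one of the copies of some $\Gamma_\ell$ that the recursion creates inside $\Gamma_{p+1}$. Copies are induced subgraphs.

*The Littlestone dimension.* A vertex of $\Gamma^v_\ell$ has at most one neighbor in any other $\Gamma_\ell^{v'}$. Consequently, a vertex outside a copy has at most one neighbor inside it.

We claim the following for two distinct vertices on the same side. If they lie in a common crown, then this crown contains all their common neighbors. Otherwise they have at most one common neighbor.

By symmetry, we may consider two instances. In the smallest copy containing both, they have the form $x^v$ and $y^{v'}$ with $v\neq v'$. Any common neighbor lies in that copy, so it has the form $u^z$.

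- Let $x=y$. Then $z\notin\{v,v'\}$, since otherwise $(x,u)$ would be both an edge and a non-edge. So $(x,u)$ is a non-edge, and $v,v',z$ lie on one $(x,u)$-line. This line is determined by $v$ and $v'$, and its crown is the only one containing both instances.
- Let $x\ne y$. Then the instances share no crown. The set of coordinates in which $v$ and $v'$ differ is $\{(y,u)\}$ if $z=v$, is $\{(x,u)\}$ if $z=v'$, and is $\{(x,u),(y,u)\}$ otherwise. In the last case, $z$ agrees with $v'$ in coordinate $(x,u)$ and with $v$ elsewhere. Hence $u$ and $z$ are uniquely determined.

This proves the claim. An online learner now predicts 0 until it has made two mistakes. At that point, either the target is known, or its vertex lies in a known crown. In the second case the learner predicts 1 exactly on the instances of the crown. A mistake inside the crown identifies the target. So does a mistake outside it, by the claim. Thus $\mathrm{Ldim}(\mathcal C)\le3$.

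*The chain.* Assume that $\mathcal C\subseteq\mathrm{DIFF}^{\le p}(\mathcal I)$ and that $\mathcal I$ has no chain of $t$ sets. For each $u\in U_{p+1}$, fix a representation of its concept, and let $J_j(u)\in\mathcal I$ be the intersection of the first $j$ sets in it. Let $\delta(x,u)\in\{0,\dots,p\}$ be the number of indices $j$ with $x\in J_j(u)$. Then $\delta(x,u)$ is odd iff $x$ is adjacent to $u$.

We show by induction that every copy of $\Gamma_\ell$ contains a pair $(x,u)$ with $\delta(x,u)\le p-\ell$. This is trivial for $\ell=0$ and absurd for $\ell=p+1$.

In a copy of $\Gamma_{\ell+1}$, color each $v\in Z$ by a pair $(x,u)\in\Sigma$ with $\delta(x^v,u^v)\le p-\ell$. Some color $\sigma=(x,u)$ is used on at least a $1/|\Sigma|$ fraction of $Z$. Hence some $\sigma$-line contains $t$ points $v_1,\dots,v_t$ of color $\sigma$. Write $x_a=x^{v_a}$ and $u_a=u^{v_a}$, and let

$$j=\max_a\delta(x_a,u_a)\le p-\ell.$$

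Suppose that $\delta(x_a,u_b)>j$ for all $a\ne b$. Then $J_{j+1}(u_b)$ contains $x_a$ exactly when $a\neq b$. The sets $J_{j+1}(u_1)\cap\dots\cap J_{j+1}(u_b)$ for $b=1,\dots,t$ would form a forbidden chain. So $\delta(x_a,u_b)\le j$ for some $a\neq b$. By (7), this value differs from $j$ in parity. It is therefore at most $p-\ell-1$, which completes the induction. □

## 7. Conclusions

The compression graph of [1] carries more information than its acyclicity. Its optimal depth is bounded exactly when the Littlestone dimension is. So a class can be learned online with boundedly many mistakes precisely if one fixed preference with boundedly many levels selects a unique hypothesis for each of its samples.

This settles the qualitative question, for $\mathrm{OCD}$ as well as for $\mathrm{OCD}'$. Our quantitative bounds do not match, and we leave the following questions open.

- The logarithm of the largest value of $\mathrm{OCD}$ in Littlestone dimension $d$ lies between $\Omega(d)$ and $O(d^2\log d)$. What is its order of growth?
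- The proof of Theorem 15 gives an enormous function $F$. Can $\mathrm{OCD}'$ be bounded by an elementary function of $d$?
- Can the size of a scheme be polynomial in $d$ while its depth remains bounded in terms of $d$?
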